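\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newcommand{\Lie}{\mathrm{Lie}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A Hamiltonian characterization of H\"older attainability\\ of manifolds under a bracket transversality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum time $T$ of a smooth nonlinear control system near a point $x_o$ of a target manifold of any dimension, possibly with boundary or corners. We introduce a Petrov condition of order $k$ on the iterated Hamiltonians at $x_o$ and show that it implies $T(x)\leq C|x-x_o|^{1/k}$, in a sharper form. Conversely, if the Lie brackets of length at most $r$ are transversal to the target, this estimate implies the condition of order $kr$, and $kr$ is optimal for all $k\geq2$, $r\geq1$. Under transversality our conditions therefore characterize H\"older continuity of $T$ at $x_o$. They contain Soravia's sufficient condition by positive bases. We prove that the additional vanishing assumption of his theorem cannot be deleted, we find which vectors of a given positive basis can always be exempted from it, and we give an explicit criterion made of inequalities only.
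\end{abstract}

\noindent\emph{2010 Mathematics Subject Classification:} Primary 93B05; Secondary 49L20, 93B03.

\noindent\emph{Keywords:} attainability, minimum time function, higher order Hamiltonians, Petrov condition, finite determinacy.

\section{Introduction}

Let $\T\subset\R^n$ be a closed target for the control system
\begin{equation}\label{sys}
\dot x_t=F(x_t,a_t),\qquad x_0=x,
\end{equation}
and let $T(x)$ be the infimum, over measurable controls, of the time needed to reach $\T$ from $x$. The target is small time locally attainable (STLA) at $x_o\in\T$ if $T(x)\to0$ as $x\to x_o$. The quantitative form of this property is the estimate
\begin{equation}\label{est}
T(x)\leq C|x-x_o|^{1/k}\quad\hbox{for $x$ near }x_o,
\end{equation}
where $k$ is a positive integer. We ask how to recognize it from derivatives of the data at the single point $x_o$. Near $x_o$ the target will be $\{x:u(x)\in K\}$, where $u:\R^n\to\R^h$, $u(x_o)=0$ and $K$ is a closed convex cone. This covers points, closures of smooth open sets, and manifolds of any dimension with boundary or corners.

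Soravia \cite[Theorem 4.7]{so} proved (\ref{est}) for manifolds, possibly with boundary, under three hypotheses. First, there are groups of vector fields which, started at $x_o$ and used for a time of order $\sigma$, change $u$ by $\sigma^{k_i}v_i+o(\sigma^{k_i})$, with $k_i\leq k$. Second, the $v_i$ form a positive basis of $\R^h$ (with a variant at boundary points). Third, each group displaces the whole state, and not only $u$, by $O(\sigma^{k_i})$. This \emph{additional assumption} forbids the trajectories to slide along the target, although sliding is the way in which they take advantage of its curvature. It is described as restrictive in \cite{so}, where it is relaxed for some decoupled systems, but it is not decided there whether the theorem needs it. No converse is given.

We replace the three hypotheses by one condition (P$_k$). It asks that, for each unit normal $p$ to $K$ at the origin, the function $p\cdot u$ can be decreased by $cs^k$ in time $s$ starting at $x_o$, \emph{with switching times that depend continuously on $p$}. For smooth data this is a property of the Hamiltonians of order at most $k$ at $x_o$. Theorem \ref{thsuff} shows that it gives
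\begin{equation}\label{sharp}
T(x)\leq C\left(d(x,\T)^{1/k}+|x-x_o|^{1/(k-1)}\right)\quad\hbox{for $x$ near }x_o,
\end{equation}
where the last term is absent if $k=1$. This improves (\ref{est}), and both exponents are optimal.

Our main result is the converse, Theorem \ref{thnec}. If the brackets of length at most $r$ are transversal to the target at $x_o$, then for smooth data
$$
(\mathrm P_k)\ \Longrightarrow\ (\ref{sharp})\ \Longrightarrow\ (\ref{est})\ \Longrightarrow\ (\mathrm P_{kr}).
$$
So $T$ is H\"older continuous at $x_o$ if and only if some (P$_k$) holds. Moreover (\ref{est}), with its exponent, is determined by the jets of order $kr-1$ of $F$ and $kr$ of $u$. The passage from $k$ to $kr$ cannot be avoided: for $k\geq2$, a term of degree $kr$ in $u$ can destroy even STLA. Transversality holds for all smooth systems covered by \cite[Theorem 4.7]{so}, and without it (\ref{est}) is in general not determined by any finite jet.

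We also give finite forms of (P$_k$). Theorem \ref{thmixed} derives it from sign conditions on mixed Hamiltonians. Theorem \ref{thexempt} settles the question about the additional assumption. It can always be dropped for one group, and for all groups if $h=1$, but it cannot be dropped altogether for manifolds without boundary of any codimension $h\geq2$. The theorem gives the exact rule in terms of the $v_i$. Finally, for analytic transversal data and $K=\{0\}$, Theorem \ref{thanalytic} shows that STLA with a fixed finite sequence of vector fields is equivalent to a polynomial identity.

Positive bases were introduced in this subject by Petrov \cite{pe}, and higher order variations for a point target are studied in \cite{fr,su}. Krastanov and Quincampoix \cite{kq} and Marigonda and Rigo \cite{mr} treat closed sets. Their conditions are imposed at all points near the target, so that a step which decreases the distance can be iterated. Second order necessary conditions are in \cite{bfs,so2}. Open mapping theorems based on regular zeros, such as \cite{bmp,ro}, provide other sufficient conditions, and our sufficiency proof is a fixed point argument as theirs are. The result closest to our converse is due to Jafarpour \cite{ja}. In our language, he shows that for analytic systems and a point target (\ref{est}) survives perturbations of order higher than $k$. Example \ref{exkr} shows that this is false in intermediate dimensions. The idea of leaving $x_o$ along a trajectory of full rank and then returning comes from the work of Sussmann \cite{su0} and Grasse \cite{gr} on normal reachability. We make it quantitative with Krener's theorem \cite{kr} in a free nilpotent group, a device of \cite{su}. For the related finite jet questions about a point see Agrachev \cite{ag}.

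Section 2 collects the asymptotic formulas. Sufficient conditions are in Section 3 and necessary conditions in Section 4. Section 5 contains the examples, including those on optimality. The fixed point lemma is proved in the Appendix.

\section{Preliminaries and notations: Hamiltonian expansions}

The following assumptions hold throughout. The control set $A$ is a compact metric space. The map $F:\R^n\times A\to\R^n$ is continuous, and Lipschitz in $x$ on a closed ball $B_R(x_o)$, uniformly in $a$. We are given $u\in C^1(\R^n;\R^h)$ with $u(x_o)=0$ and a closed convex cone $K\neq\R^h$ such that
$$\T\cap B_R(x_o)=\{x\in B_R(x_o):u(x)\in K\}.$$
We put
$$N=\{p\in\R^h:|p|=1,\ p\cdot v\leq0\hbox{ for all }v\in K\}.$$
By separation, $v\in K$ if and only if $p\cdot v\leq0$ for all $p\in N$. For $K=\{0\}$ the set $N$ is the unit sphere. Initial points are taken close to $x_o$ and times small, so that trajectories remain in $B_R(x_o)$. Constants $C$ may change from line to line.

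The fields $F(\cdot,a)$ are called \emph{available}. A \emph{word} is a finite sequence $w=(f_1,\dots,f_\ell)$ of available fields. For $t\in\R^\ell$, $t\geq0$, we let $\Phi_w(t,x)$ be the point reached from $x$ by following $f_1$ for time $t_1$, then $f_2$ for time $t_2$, and so on. We write $|t|=t_1+\dots+t_\ell$ and $\Delta_s=\{t\in\R^\ell:t\geq0,\ |t|\leq s\}$.

The Hamiltonian of a field $f$ is the operator $H_f\phi=D\phi\,f$, and $I(x)=x$. We say that the data are \emph{of class $k$} if $u\in C^k$ and the $x$-derivatives of $F$ up to order $k-1$ exist and are continuous in $(x,a)$. They are \emph{smooth} if they are of every class. With multi-index notation, set
$$P^k_w\phi(t,x)=\sum_{|\beta|\leq k}\frac{t^\beta}{\beta!}\,H_{f_1}^{\beta_1}\cdots H_{f_\ell}^{\beta_\ell}\phi(x).$$
We need the usual expansion with a remainder independent of the number of switches.

\begin{lem}\label{ltaylor}
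If the data are of class $k$ and $\phi\in C^k$, then $\phi(\Phi_w(t,x))=P_w^k\phi(t,x)+o(|t|^k)$ as $|t|\to0$, uniformly in $w$ and in $x$ near $x_o$.
\end{lem}
\begin{proof}
Let $H(\sigma)$ be the Hamiltonian of the field in use at time $\sigma$. Apply $k$ times the identity $\psi(x_\tau)=\psi(x)+\int_0^\tau H(\sigma)\psi(x_\sigma)\,d\sigma$. The terms evaluated at $x$ add up to $P_w^k\phi(t,x)$, and the remainder is
$$\int_{0\leq\sigma_1\leq\dots\leq\sigma_k\leq|t|}\big[H(\sigma_1)\cdots H(\sigma_k)\phi(x_{\sigma_1})-H(\sigma_1)\cdots H(\sigma_k)\phi(x)\big]\,d\sigma.$$
This is $o(|t|^k)$, since $H_{F(\cdot,a_1)}\cdots H_{F(\cdot,a_k)}\phi(x)$ is uniformly continuous on $B_R(x_o)\times A^k$.
\end{proof}

The next estimates are essentially \cite[Lemmas 4.1 and 4.6]{so}.

\begin{lem}\label{lcomp}
Let $\Psi(x)$ be the end point of the trajectory from $x$ with a given control on $[0,\tau]$. Then
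\begin{align}
|\Psi(x)-\Psi(x')-(x-x')|&\leq C\tau|x-x'|,\label{comp1}\\
|u(\Psi(x))-u(x)-u(\Psi(x_o))|&\leq\tau\,\mu(|x-x_o|).\label{comp2}
\end{align}
Here $C$ and the nondecreasing function $\mu$ are independent of the control, $\mu(0+)=0$, and one can take $\mu(\rho)=C\rho$ if $u\in C^2$.
\end{lem}
\begin{proof}
For small $\tau$, Gronwall's inequality gives $|x_\sigma-x'_\sigma|\leq2|x-x'|$ on $[0,\tau]$. Integrating the difference of $F$ along the two trajectories gives (\ref{comp1}). For (\ref{comp2}) take $x'=x_o$ and integrate the difference of $Du\,F$. This function is uniformly continuous, and Lipschitz in $x$ if $u\in C^2$.
\end{proof}

For a general system one cannot follow a Lie bracket $[f,g]=Dg\,f-Df\,g$. However, brackets of both signs appear as \emph{differences} of end points.

\begin{lem}\label{lbracket}
Let the data be of class $r$, and let $b_1,\dots,b_n$ be iterated brackets of available fields, of lengths $1\leq r_j\leq r$. There are a word $w_0$, a number $\eta_0>0$ and a real analytic map $\vartheta(\gep,\eta)$ with positive components, defined for $|\gep|\leq1$ and $\eta\in\R^n$, $|\eta|\leq\eta_0$, such that $y(\gep,\eta,x)=\Phi_{w_0}(\gep\vartheta(\gep,\eta),x)$ satisfies
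\begin{equation}\label{bracket}
y(\gep,\eta,x)=y(\gep,0,x)+\gep^r\sum_{j=1}^n\eta_jb_j(x)+o(\gep^r)\quad\hbox{as }\gep\to0+,
\end{equation}
uniformly in $\eta$ and in $x$ near $x_o$.
\end{lem}
\begin{proof}
Take a letter $X_f$ for each of the finitely many available fields $f$ occurring in the $b_j$. Consider the free associative algebra on these letters, modulo the monomials of degree greater than $r$. Let $\mathfrak g$ be the Lie algebra generated by the letters, let $G=\exp\mathfrak g$, and let $Y_j\in\mathfrak g$ be the formal bracket corresponding to $b_j$.

We use Krener's theorem \cite{kr} in the following form. For a bracket generating family of smooth fields on a manifold of dimension $\ell$, and any initial point, there are $\ell$ fields of the family such that the composition of their flows, as a function of the $\ell$ times, has rank $\ell$ at some $t^*$ with positive components. The left invariant fields $g\mapsto gX_f$ are bracket generating on $G$. So there is a word $w_0=(f_1,\dots,f_\ell)$ such that
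$$\Sigma(t)=e^{t_1X_{f_1}}\cdots e^{t_\ell X_{f_\ell}}$$
is a local analytic diffeomorphism into $G$ at some $t^*>0$. For small $\zeta\in\R^n$ define $t(\zeta)>0$ near $t^*$ by
$$\Sigma(t(\zeta))=\exp\Big(\sum_j\zeta_jY_j\Big)\Sigma(t^*),$$
and put $\vartheta(\gep,\eta)=t(\zeta)$ with $\zeta_j=\gep^{r-r_j}\eta_j$. Applying the algebra automorphism $X_f\mapsto\gep X_f$ we find
$$\Sigma(\gep\vartheta(\gep,\eta))=\exp\Big(\gep^r\sum_j\eta_jY_j\Big)\Sigma(\gep t^*)=\Sigma(\gep t^*)+\gep^r\sum_j\eta_jY_j+O(\gep^{r+1}).$$
The linear map $X_{g_1}\cdots X_{g_l}\mapsto H_{g_1}\cdots H_{g_l}I(x)$, $0\leq l\leq r$, sends $\Sigma(t)$ to $P^r_{w_0}I(t,x)$. It sends $Y_j$ to $b_j(x)$, because $H_fH_g-H_gH_f=H_{[f,g]}$. Lemma \ref{ltaylor} now gives (\ref{bracket}).
\end{proof}

\section{Small time local attainability of manifolds: sufficient conditions}

\subsection{A continuous Petrov condition}

For an integer $k\geq1$ we consider the following condition at $x_o$.
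\begin{itemize}
\item[(P$_k$)] There is $c>0$ such that for every small $s>0$ one can find a word $w$ and a continuous map $\theta:N\to\Delta_s$ with
$$p\cdot u(\Phi_w(\theta(p),x_o))\leq-cs^k\quad\hbox{for all }p\in N.$$
\end{itemize}
Up to a change of $c$, it is enough that $\theta$ take values in $\Delta_{Cs}$. For data of class $k$, Lemma \ref{ltaylor} shows that we get the same condition by requiring
\begin{equation}\label{ham}
p\cdot P_w^ku(\theta(p),x_o)\leq-cs^k\quad\hbox{for all }p\in N.
\end{equation}
Then (P$_k$) depends only on the vectors $H_{f_1}\cdots H_{f_l}u(x_o)$ with $l\leq k$. We let the word depend on $s$, since controllability may require an unbounded number of switches \cite{ka}.

\begin{thm}\label{thsuff}
Assume (P$_k$), and assume $u\in C^2$ if $k\geq2$. Then $\T$ is STLA at $x_o$, and (\ref{sharp}) and (\ref{est}) hold. The target is reached in the time (\ref{sharp}) by one of the words in (P$_k$).
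\end{thm}
\begin{proof}
Let $x\notin\T$ be close to $x_o$, and put $d=d(x,\T)$, $\rho=|x-x_o|$. Comparing $x$ with a nearest point of $\T$ gives $p\cdot u(x)\leq Cd$ for all $p\in N$. For small $s$, (P$_k$) and (\ref{comp2}) then yield
$$p\cdot u(\Phi_w(\theta(p),x))\leq Cd+s\mu(\rho)-cs^k,\qquad p\in N.$$
If $k\geq2$, choose $s=\Lambda(d^{1/k}+\rho^{1/(k-1)})$. The right hand side is at most $(C\Lambda^{-k}+C\Lambda^{1-k}-c)s^k$, which is negative for a large fixed $\Lambda$. If $k=1$, choose $s=\Lambda d$ and take $\rho$ so small that $\mu(\rho)<c/2$, with the same outcome. Lemma \ref{lfix}, applied to $E(t)=u(\Phi_w(t,x))$, gives $t\in\Delta_s$ with $\Phi_w(t,x)\in\T$. This proves (\ref{sharp}), and (\ref{est}) follows because $d\leq\rho\leq1$.
\end{proof}

\subsection{Positive bases and mixed Hamiltonians}

Fix words $G_1,\dots,G_m$, called \emph{groups}, and positive integers $k_1,\dots,k_m$. Let $k=\max_ik_i$. If $G_i=(f_1,\dots,f_\ell)$, put
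$$\Phi_i^\sigma(x)=\Phi_{G_i}((\sigma,\dots,\sigma),x),\qquad
\mathcal H_i^{(l)}=\sum_{|\beta|=l}\frac{l!}{\beta!}H_{f_1}^{\beta_1}\cdots H_{f_\ell}^{\beta_\ell}.$$
This operator is written $(H_{f_1}\boxplus\dots\boxplus H_{f_\ell})^l$ in \cite{so}. The hypotheses (B1), (B2) and the additional assumption of \cite[Theorem 4.7]{so} imply, respectively,
\begin{align}
&u(\Phi_i^\sigma(x_o))=\sigma^{k_i}v_i+o(\sigma^{k_i}),\label{b1}\\
&\hbox{for every $p\in N$ there is $i$ with }p\cdot v_i<0,\label{b2}\\
&\Phi_i^\sigma(x_o)=x_o+O(\sigma^{k_i}).\label{b3}
\end{align}
Indeed (B1) and the additional assumption say that $\mathcal H_i^{(l)}u(x_o)$ and $\mathcal H_i^{(l)}I(x_o)$ vanish for $1\leq l<k_i$. For $K=\{0\}$, (\ref{b2}) is the positive basis property. At a boundary point of a manifold, $K=\{0\}\times[0,\infty)$ and each $p=(p',p'')\in N$ has $p''\leq0$. There (B2) provides $\lambda_i\geq0$ with $\sum\lambda_iv_i=(-p',\rho)$ and $\rho\geq-p''$. Hence $\sum\lambda_i\,p\cdot v_i\leq-1$, and (\ref{b2}) holds again.

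Both theorems below use the same construction. Suppose that
\begin{equation}\label{cover}
N=U_1\cup\dots\cup U_m,\qquad U_i\hbox{ relatively open},\qquad p\cdot v_i<0\hbox{ on }U_i.
\end{equation}
Let $(\chi_i)$ be a continuous partition of unity on $N$ with $\chi_i=0$ outside $U_i$. By compactness there is $c>0$ with
\begin{equation}\label{neg}
\sum_i\chi_i(p)\,p\cdot v_i\leq-2c\quad\hbox{on }N.
\end{equation}
Let $w$ be the concatenation of $G_1,\dots,G_m$. For $s\leq1$, let $\theta(p)\in\Delta_{Cs}$ assign to each field of $G_i$ the time
\begin{equation}\label{times}
\sigma_i=(s^k\chi_i(p))^{1/k_i}\leq s.
\end{equation}

The first criterion does not ask any Hamiltonian to vanish. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_m)$ define its weight and its \emph{mixed Hamiltonian} by
$$\|\alpha\|=\sum_i\frac{\alpha_i}{k_i},\qquad M_\alpha=\frac1{\alpha!}\,\mathcal H_1^{(\alpha_1)}\cdots\mathcal H_m^{(\alpha_m)}u(x_o).$$
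Note that $\|\alpha\|\leq1$ implies $|\alpha|\leq k$.

\begin{thm}\label{thmixed}
Let the data be of class $k$ and put $v_i=\mathcal H_i^{(k_i)}u(x_o)/k_i!$. Suppose that there are sets $U_i$ as in (\ref{cover}) such that
$$p\cdot M_\alpha\leq0\quad\hbox{whenever }0<\|\alpha\|\leq1\hbox{ and }p\in\bigcap_{i:\,\alpha_i>0}U_i.$$
Then (P$_k$) and (\ref{sharp}) hold.
\end{thm}
\begin{proof}
With the times (\ref{times}) we have $P^k_wu(\theta(p),x_o)=\sum_{1\leq|\alpha|\leq k}\sigma^\alpha M_\alpha$. Since $\sigma^\alpha\leq s^{k\|\alpha\|}$, the terms of weight greater than one are $o(s^k)$, uniformly in $p$. If $\|\alpha\|\leq1$ and $\sigma^\alpha\neq0$, then $p\in U_i$ whenever $\alpha_i>0$, so $\sigma^\alpha p\cdot M_\alpha\leq0$. Among these nonpositive terms we keep only $\sigma_i^{k_i}p\cdot v_i=s^k\chi_i(p)\,p\cdot v_i$. By (\ref{neg}) we get (\ref{ham}) for small $s$, and Theorem \ref{thsuff} applies.
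\end{proof}

Next we decide for which groups (\ref{b3}) is needed. Given $v_1,\dots,v_m\in\R^h$ and a set $S\subset\{1,\dots,m\}$ of indices to be exempted, put
$$N_S=\{p\in N:p\cdot v_i\geq0\hbox{ for all }i\notin S\}$$
and consider the condition
\begin{itemize}
\item[(E)] each connected component of $N_S$ is contained in $\{p:p\cdot v_j<0\}$ for some $j\in S$.
\end{itemize}

\begin{thm}\label{thexempt}
Let $v_1,\dots,v_m$ satisfy (\ref{b2}).

(i) Assume (E). If the groups satisfy (\ref{b1}) for all $i$ and (\ref{b3}) for $i\notin S$, and $u\in C^2$ when $k\geq2$, then (P$_k$) and (\ref{sharp}) hold.

(ii) Assume that (E) fails. Then there are a system of constant vector fields, a quadratic submersion $u$, and groups with $k_i=1$ for $i\notin S$ and $k_i=2$ for $i\in S$, which satisfy (\ref{b1}) for all $i$ and (\ref{b3}) for $i\notin S$, and for which $T=+\infty$ at points arbitrarily close to $x_o$.
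\end{thm}
\begin{proof}
The set $N_S$ is the intersection of the unit sphere with a closed convex cone $\Gamma$. It is empty if $\Gamma=\{0\}$, it consists of two opposite points if $\Gamma$ is a line, and it is connected otherwise.

(i) By this description and (E), we can cover $N_S$ by pairwise disjoint relatively open sets $U_j\subset\{p\in N:p\cdot v_j<0\}$, $j\in S$, at most two of which are nonempty. For $i\notin S$ let $U_i=\{p\in N:p\cdot v_i<0\}$. Then (\ref{cover}) holds. Number the groups so that those in $S$ come last, and use the times (\ref{times}).

For each $p$, at most one index $j\in S$ has $\sigma_j>0$. So every group that runs for a positive time is preceded only by groups that satisfy (\ref{b3}) or do not move the state. By (\ref{b3}), (\ref{comp1}) and induction, it starts within distance $Cs^k$ of $x_o$. By (\ref{comp2}) and (\ref{b1}), the $i$-th group then changes $u$ by
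$$u(\Phi_i^{\sigma_i}(x_o))+O\big(s\mu(Cs^k)\big)=s^k\chi_i(p)v_i+o(s^k),$$
uniformly in $p$. Summing over $i$ and using (\ref{neg}) gives (P$_k$), and Theorem \ref{thsuff} applies.

(ii) If $\Gamma$ is $\{0\}$ or a line, then (E) follows from (\ref{b2}). Hence $N_S$ is nonempty and connected, $S\neq\emptyset$, and $\Gamma_j=\{p\in\Gamma:p\cdot v_j\geq0\}\neq\{0\}$ for each $j\in S$. We claim that there are $q\in\R^h$ and vectors $p_j$ with
\begin{equation}\label{pj}
p_j\in\Gamma_j,\qquad p_j\cdot q>0,\qquad j\in S.
\end{equation}
Let $W=\Gamma\cap(-\Gamma)$ and let $\bar v_j$ be the orthogonal projection of $v_j$ on $W$. If $\Gamma=W$, then $\dim W\geq2$. Choose $q\in W$ which is not a multiple of any $\bar v_j$, and let $p_j$ be the component of $q$ orthogonal to $\bar v_j$.

If $\Gamma\neq W$, there is $q_0\in W^\perp$ with $p\cdot q_0>0$ on $\Gamma\setminus W$, because the closed cone $\Gamma\cap W^\perp$ contains no line. Fix $q_1\in W$, nonzero if $W\neq\{0\}$. If $\Gamma_j\not\subset W$, choose $p_j\in\Gamma_j\setminus W$. If $\Gamma_j\subset W$, then $W\neq\{0\}$. Also $\bar v_j=0$, since otherwise a point of $\Gamma\setminus W$ plus a large multiple of $\bar v_j$ would lie in $\Gamma_j\setminus W$. In this case take $p_j=q_1$. Now $q=q_0+\delta q_1$ satisfies (\ref{pj}) for small $\delta>0$.

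Normalize the $p_j$, so that $p_j\in N_S$, and choose $\Lambda>0$ with $\Lambda\,p_j\cdot q\geq|v_l|$ for all $j,l\in S$. On $\R^h\times\R^S$, with coordinates $(y,z)$ and $x_o=0$, take the fields $(v_i,0)$ for $i\notin S$ and $\partial_{z_j}$ for $j\in S$. Each of them is a group. Let $\T=u^{-1}(K)$, where
$$u(y,z)=y+\sum_{j\in S}z_j^2v_j+\Lambda\Big(\sum_{j<l}z_jz_l\Big)q.$$
Then (\ref{b1}) and (\ref{b3}) hold as stated. Along any trajectory from $(\gep q,0)$, $\gep>0$, we have $z\geq0$, and $y-\gep q$ is a nonnegative combination of the $v_i$, $i\notin S$. At any given time let $z_j$ be the largest coordinate of $z$. Then
$$p_j\cdot u(y,z)\geq\gep\,p_j\cdot q+\sum_{l\neq j}z_l\big(\Lambda z_j\,p_j\cdot q-z_l|v_l|\big)>0.$$
Thus $u(y,z)\notin K$ at all times.
\end{proof}

\begin{rem}
The choice $S=\emptyset$ recovers the estimate of \cite[Theorems 4.4 and 4.7]{so}, under the same regularity and with (\ref{sharp}) in place of (\ref{est}). Given (\ref{b2}), condition (E) also holds in three further cases:
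\begin{itemize}
\item $S$ has one element, so any one group may be exempted;
\item $h=1$ and $S$ is arbitrary, which includes \cite[Theorem 3.1]{so};
\item the convex cone generated by the $v_i$, $i\notin S$, contains a hyperplane.
\end{itemize}
If instead $K=\{0\}$, $h\geq2$ and $S=\{1,\dots,m\}$, then $N_S$ is the whole sphere and (E) fails for every positive basis.
\end{rem}

\section{Small time local attainability of manifolds: necessary conditions}

\subsection{The converse theorem}

For data of class $r$, let $\Lie_r(x_o)$ be the span of the values at $x_o$ of the available fields and of their iterated brackets of length at most $r$. Our transversality condition is the following.
\begin{itemize}
\item[(L$_r$)] For every $p\in N$ there is $b\in\Lie_r(x_o)$ with $p\cdot Du(x_o)b\neq0$.
\end{itemize}
For $K=\{0\}$ it reads $Du(x_o)\Lie_r(x_o)=\R^h$. When $Du(x_o)$ is onto, it is implied by the usual rank condition $\Lie_r(x_o)=\R^n$.

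\begin{rem}
For data of class $k$, conditions (\ref{b1})--(\ref{b3}) imply (L$_k$). Indeed, by the Baker--Campbell--Hausdorff formula, the coefficient of $\sigma^l$ in the expansion of $\Phi_i^\sigma(x_o)$ is $Z_l(x_o)$ plus terms of the form $H_{Z_j}\psi(x_o)$ with $j<l$, where $Z_l$ is a combination of brackets of length $l$. By induction (\ref{b3}) gives $Z_l(x_o)=0$ for $l<k_i$. Hence $v_i=Du(x_o)Z_{k_i}(x_o)$, and (\ref{b2}) gives (L$_k$).
\end{rem}

\begin{thm}\label{thnec}
Let the data be of class $r$ and satisfy (L$_r$). Suppose that (\ref{est}) holds.

(i) Condition (P$_{kr}$) holds.

(ii) Let $\tilde F,\tilde u$ satisfy the standing assumptions of Section 2 with the same $A$ and $K$, and suppose that
$$\max_{a\in A}|\tilde F(x,a)-F(x,a)|=o(|x-x_o|^{kr-1}),\qquad|\tilde u(x)-u(x)|=o(|x-x_o|^{kr}).$$
Then the minimum time function of $\tilde F,\tilde u$ satisfies (\ref{est}) with the same $k$.
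\end{thm}
\begin{proof}
Choose brackets $b_1,\dots,b_n$ of length at most $r$ whose values span $\Lie_r(x_o)$, repetitions being allowed, and apply Lemma \ref{lbracket}. Let $V$ be the matrix with columns $Du(x_o)b_j(x_o)$. By (L$_r$), $V^\top p\neq0$ on the compact set $N$. Put $\eta(p)=-\kappa V^\top p$, with $\kappa>0$ so small that $|\eta(p)|\leq\eta_0$. Then for some $c>0$
\begin{equation}\label{veta}
p\cdot V\eta(p)\leq-3c\quad\hbox{on }N.
\end{equation}

Let $\gep>0$ be small and $|x-x_o|\leq\gep$. The point $y_0=y(\gep,0,x)$ lies within $C\gep$ of $x_o$. By (\ref{est}), a measurable control steers it to $\T$ in a time $\tau\leq C\gep^{1/k}$. This control is an a.e.\ limit of piecewise constant controls, and the end points converge by Gronwall's inequality. So there are a word $w_1$ and $t'\geq0$, $|t'|=\tau$, such that $\Psi=\Phi_{w_1}(t',\cdot)$ satisfies
\begin{equation}\label{return}
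p\cdot u(\Psi(y_0))\leq c\gep^r\quad\hbox{for all }p\in N.
\end{equation}

We now use this same control from all the points $y(\gep,\eta,x)$. By (\ref{bracket}), (\ref{comp1}) and the continuity of the $b_j$,
$$\Psi(y(\gep,\eta,x))-\Psi(y_0)=\gep^r\sum_j\eta_jb_j(x_o)+o(\gep^r).$$
Both points on the left tend to $x_o$ as $\gep\to0$. Since $u\in C^1$,
\begin{equation}\label{push}
u(\Psi(y(\gep,\eta,x)))=u(\Psi(y_0))+\gep^rV\eta+o(\gep^r).
\end{equation}
The remainders are uniform in $x$, $\eta$ and $w_1$, because (\ref{comp1}) depends on the control only through $\tau$.

Let $w$ be $w_0$ followed by $w_1$, and let $\theta(p)=(\gep\vartheta(\gep,\eta(p)),t')$. This is a continuous map from $N$ to $\Delta_s$, where $s=C_0\gep^{1/k}$ and $C_0$ is independent of $\gep$ and $x$. By (\ref{veta})--(\ref{push}), for small $\gep$,
\begin{equation}\label{margin}
p\cdot u(\Phi_w(\theta(p),x))\leq-c\gep^r=-c\,C_0^{-kr}s^{kr}\quad\hbox{for all }p\in N.
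\end{equation}
Taking $x=x_o$ proves (i).

For (ii), let $x\neq x_o$ and take $\gep=|x-x_o|$. Write $\tilde\Phi_w$ for the end point of the perturbed system with the same controls. Up to time $s$, the trajectories of both systems from $x$ stay within $Cs$ of $x_o$. By Gronwall's inequality they differ by $s\cdot o(s^{kr-1})$. Hence
$$\tilde u(\tilde\Phi_w(t,x))=u(\Phi_w(t,x))+o(s^{kr}),$$
uniformly in $w$ and $t\in\Delta_s$. By (\ref{margin}), $p\cdot\tilde u(\tilde\Phi_w(\theta(p),x))<0$ on $N$ when $x$ is close to $x_o$. Lemma \ref{lfix} shows that the perturbed target is reached within time $s=C_0|x-x_o|^{1/k}$.
\end{proof}

\begin{cor}\label{cchar}
Let the data be smooth and satisfy (L$_r$) for some $r$. Then $T(x)\leq C|x-x_o|^\gamma$ near $x_o$ for some $C,\gamma>0$ if and only if (P$_k$) holds for some $k$.
\end{cor}
\begin{proof}
Use Theorem \ref{thsuff} in one direction, and Theorem \ref{thnec} with an integer $k\geq1/\gamma$ in the other.
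\end{proof}

\subsection{The analytic case}

We say that $\T$ is \emph{STLA at $x_o$ by the word $w$} if, for each $s>0$, every $x$ close enough to $x_o$ satisfies $\Phi_w(t,x)\in\T$ for some $t\in\Delta_s$. When $A$ is finite, such a word exists exactly when $\T$ is STLA with a bounded number of switches, since all words of a given length are subsequences of a single word. No rate is assumed in the next statement.

\begin{thm}\label{thanalytic}
Let $K=\{0\}$, let $u$ and the available fields be real analytic, and assume (L$_r$) for some $r$. The following are equivalent.

(a) $\T$ is STLA at $x_o$ by some word.

(b) There are a word $w$, an integer $k\geq1$ and vector polynomials $\theta_0,\dots,\theta_h$ vanishing at $0$, such that $\theta(s,p)=\theta_0(s)+\sum_{j=1}^hp_j\theta_j(s)$ is nonnegative for $|p|\leq1$ and small $s\geq0$, and
$$P_w^ku(\theta(s,p),x_o)\equiv-s^kp\pmod{s^{k+1}}.$$

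In this case (\ref{sharp}) holds with the integer $k$ of (b).
\end{thm}
\begin{proof}
Only finitely many fields are involved, so we may take $A$ finite. If (b) holds, then (\ref{ham}) holds with the fixed word $w$. Theorem \ref{thsuff} gives (a) and (\ref{sharp}).

Assume (a), with a word $w_1$. Take $w_0$ and $V$ as in the proof of Theorem \ref{thnec}; now $V$ is onto. Let $w$ be $w_0$ followed by $w_1$. The map $E(t,t')=u(\Phi_w((t,t'),x_o))$ is analytic near the origin, negative times included. Put $J=\partial E/\partial t$.

By (a), for small $\gep>0$ there are $t'_\gep\geq0$ with $t'_\gep\to0$ and $E(\gep\vartheta(\gep,0),t'_\gep)=0$. For $x=x_o$ the remainder in (\ref{bracket}) is analytic in $(\gep,\eta)$, so it is $\gep^{r+1}$ times an analytic function. We may therefore differentiate (\ref{bracket}), and we obtain
$$\frac{\partial}{\partial\eta}E(\gep\vartheta(\gep,\eta),t'_\gep)\Big|_{\eta=0}=\gep^r(V+o(1)).$$
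By the chain rule, $J$ is onto at $(\gep\vartheta(\gep,0),t'_\gep)$ for small $\gep$. Thus the origin is in the closure of the semianalytic set
$$Z=\{(t,t'):t>0,\ t'\geq0,\ E=0,\ \det(JJ^\top)\neq0\}.$$
The curve selection lemma \cite{lo} states that, in this situation, there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=0$ and $\gamma(s)\in Z$ for small $s>0$.

Along $\gamma$ the right inverse $Q(s)=J^\top(JJ^\top)^{-1}$ is meromorphic at $s=0$. Choose an integer $\nu\geq1$ such that $Q(s)=O(s^{-\nu})$ and all $t$-components of $\gamma(s)$ are at least $s^\nu$ for small $s>0$. Put $k=2\nu+1$ and
$$\tilde\theta(s,p)=\gamma(s)-(s^kQ(s)p,\,0).$$
The correction is analytic in $s$ and is $O(s^{\nu+1})$. By Taylor's formula,
$$E(\tilde\theta(s,p))=-s^kp+O(s^{2\nu+2})=-s^kp+O(s^{k+1}).$$
Let $\theta$ be the Taylor polynomial of $\tilde\theta$ of degree $k$ in $s$. Its $t$-components are at least $s^\nu-O(s^{\nu+1})$. Each $t'$-component is either zero or has the same leading term as the corresponding component of $\gamma$. Hence $\theta\geq0$ for small $s\geq0$. Replacing $\tilde\theta$ by $\theta$, and $E$ by its Taylor polynomial $P^k_wu(\cdot,x_o)$, changes the last formula by $O(s^{k+1})$. This proves (b).
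\end{proof}

\section{Examples}

In all the examples $x_o=0$ and $K=\{0\}$.

\begin{exa}(A positive basis without attainability.)
In $\R^4$ take the fields $\partial_{z_1},\partial_{z_2},\partial_{y_1}$ and
$$u=(y_1-z_1^2-z_2^2+3z_1z_2,\ y_2+z_1^2-z_2^2).$$
They give the positive basis $(-1,1),(-1,-1),(1,0)$, with orders $2,2,1$. Start with $y_1=\gep>0$ and the other coordinates zero. Then $u_2=0$ forces $z_1=z_2$, so $u_1\geq\gep+z_1^2>0$ and the target is never reached.

Symmetric systems can fail as well. In $\R^3\times\R^3$ let $\dot y=0$, $\dot z=a$, $|a|\leq1$, and $u=y+(z_2z_3,z_3z_1,z_1z_2)$. The groups $(\partial_{z_i},\pm\partial_{z_j})$, $i\neq j$, give the coordinate vectors and their opposites at order two. From $y=(\gep,\gep,\gep)$ the target could only be reached with $(z_1z_2z_3)^2=-\gep^3$.
\end{exa}

\begin{exa}(A drift along the target.)
Let $v_1,\dots,v_m$ be a positive basis of $\R^h$ and let $k_i\geq2$. For $(z,y)\in\R\times\R^h$ take $u=y$ and $f_i=(1,k_iz^{k_i-1}v_i)$. All fields are tangent to the target at the origin. Since $\dot z=1$, no group of order at least two satisfies (\ref{b3}). So \cite[Theorem 4.7]{so} does not apply for any choice of groups. Following $f_1,\dots,f_m$ for times $\sigma_1,\dots,\sigma_m$ gives
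$$u=\sum_i\big[(\sigma_1+\dots+\sigma_i)^{k_i}-(\sigma_1+\dots+\sigma_{i-1})^{k_i}\big]v_i.$$
Hence each $M_\alpha$ is a nonnegative combination of the $v_i$ with $\alpha_i>0$. Theorem \ref{thmixed}, with $U_i=\{p\in N:p\cdot v_i<0\}$, gives (\ref{sharp}) with $k=\max_ik_i$.
\end{exa}

\begin{exa}(The exponents in (\ref{sharp}) are optimal.)
Let $k\geq2$. With coordinates $(y,z,\xi)\in\R^3$, take the fields $\partial_y,\partial_z$ and $u=y+\xi z-z^k$. Condition (P$_k$) holds: use $\partial_z$ for $p=1$ and $\partial_y$ for $p=-1$. From $x=(y,0,\xi)$ with $y>0$ and $\xi\geq0$, the target is reached only when $z^k\geq y+\xi z$. Thus
$$T(x)\geq\max\{y^{1/k},\xi^{1/(k-1)}\},\qquad d(x,\T)\leq y.$$
Taking $\xi=0$, or letting $y\to0$, shows that neither exponent can be increased. In particular the last term of (\ref{sharp}) cannot be omitted.
\end{exa}

\begin{exa}\label{exkr}(The order $kr$ is optimal.)
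Let $k\geq2$ and $r\geq1$. With coordinates $(\xi,\zeta,z,y)\in\R\times\R\times\R^3\times\R^3$, take the fields
$$\partial_\xi,\qquad\partial_\zeta,\qquad\pm\partial_{z_j},\qquad g_j=\partial_\xi+\tfrac12\xi^{r-1}\partial_{y_j},\qquad j=1,2,3.$$
Then $\Lie_r(0)=\R^8$. Consider the two submersions
$$u=(\xi-\zeta^k,\ \ y_1+z_2^2-\zeta^2,\ \ y_2+\zeta z_3-z_1z_2,\ \ y_3+z_1z_3),\qquad
\tilde u=u+(0,0,0,2z_2\zeta^{kr-1}).$$

\emph{The target $\{u=0\}$ satisfies (\ref{est}).} Given a small $x\neq0$, put $\rho=(2|x|)^{1/k}\leq1$, so that $|y_j|\leq\rho^2/2$. Increase $\xi$ to $\rho^k$ and $\zeta$ to $\rho$, leaving $y$ fixed. Choose $z_2=\pm\sqrt{\rho^2-y_1}$ with $z_2y_3\leq0$, and set $z_3=(z_1z_2-y_2)/\rho$. The remaining equation is
$$z_2z_1^2-y_2z_1+\rho y_3=0.$$
Its discriminant is nonnegative and $O(\rho^4)$, and $|z_2|\geq\rho/\sqrt2$. So it has a root $z_1=O(\rho)$, and then $z=O(\rho)$. This value of $z$ is reached with the fields $\pm\partial_{z_j}$. The total time is $O(\rho)$.

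\emph{The target $\{\tilde u=0\}$ is not STLA.} Start with $\zeta=\gep>0$ and the other coordinates zero. Along any trajectory $\zeta\geq\gep$ and $0\leq y_j\leq\xi^r/2$. Suppose that $\tilde u=0$ at a time when $\zeta\leq1$. The first equation gives $y_j\leq\zeta^{kr}/2\leq\zeta^2/2$, and the second gives $\zeta^2/2\leq z_2^2\leq\zeta^2$. Eliminating $z_3$ by the third, we get
\begin{align*}
0=z_2\tilde u_4&=z_2y_3+\frac{(z_1z_2)^2-y_2z_1z_2}{\zeta}+2z_2^2\zeta^{kr-1}\\
&\geq-\frac{\zeta^{kr+1}}2-\frac{y_2^2}{4\zeta}+\zeta^{kr+1}\geq\Big(\frac12-\frac1{16}\Big)\zeta^{kr+1}>0,
\end{align*}
where we used $kr\geq2$. This contradiction shows that the minimum time is at least $1-\gep$.

The maps $u$ and $\tilde u$ have the same jet of order $kr-1$ at the origin. By (\ref{ham}) and Theorem \ref{thsuff}, $u$ cannot satisfy (P$_l$) for any $l<kr$. So $kr$ cannot be lowered in either part of Theorem \ref{thnec}. No sufficient condition involving only $F$ and that jet of $u$ can detect that $\{u=0\}$ is STLA.
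\end{exa}

\begin{exa}(Transversality cannot be omitted.)
Remove the fields $g_j$ from Example \ref{exkr}. They were not used in proving (\ref{est}) for $\{u=0\}$, so that estimate still holds. The system and $u$ no longer depend on $r$, and $\{\tilde u=0\}$ fails to be STLA for every $r$. Thus perturbations of arbitrarily high order destroy attainability, and no condition (P$_l$) holds.
\end{exa}

\section{Appendix: a substitute for Petrov's Lemma}

The following lemma plays the role that Petrov's Lemma has in \cite{so}. Its proof is the standard projection argument for the Hartman--Stampacchia theorem \cite{hs}.

\begin{lem}\label{lfix}
Let $E:\Delta_s\to\R^h$ and $\theta:N\to\Delta_s$ be continuous, with $p\cdot E(\theta(p))<0$ for all $p\in N$. Then $E(t)\in K$ for some $t\in\Delta_s$.
\end{lem}
\begin{proof}
The set $D=\{\lambda p:0\leq\lambda\leq1,\ p\in N\}$ is the intersection of the polar cone of $K$ with the closed unit ball. It is therefore compact and convex. Define a continuous map $g:D\to\R^h$ by $g(\lambda p)=E(\lambda\theta(p))$, and let $\pi$ be the nearest point projection on $D$. Brouwer's theorem gives $q\in D$ with $q=\pi(q+g(q))$, that is,
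$$g(q)\cdot(q'-q)\leq0\quad\hbox{for all }q'\in D.$$
The choice $q'=0$ gives $q\cdot g(q)\geq0$. Hence $q\notin N$, and $|q|<1$. For any $p\in N$ we may then take $q'=q+\delta p$ with small $\delta>0$, which gives $p\cdot g(q)\leq0$. Therefore $g(q)\in K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ag} A. A. Agrachev, Is it possible to recognize local controllability in a finite number of differentiations?, in \emph{Open Problems in Mathematical Systems and Control Theory}, Springer, London, 1999, 15--18.

\bibitem{bfs} M. Bardi, E. Feleqi, P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

\bibitem{bmp} F. Boarotto, R. Monti, F. Palmurella, Third order open mapping theorems and applications to the end-point map, arXiv:1907.11016.

\bibitem{fr} H. Frankowska, Local controllability of control systems with feedback, \emph{J. Optim. Theory Appl.} 60 (1989), 277--296.

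\bibitem{gr} K. A. Grasse, On the relation between small-time local controllability and normal self-reachability, \emph{Math. Control Signals Systems} 5 (1992), 41--66.

\bibitem{hs} P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{ja} S. Jafarpour, On small-time local controllability, \emph{SIAM J. Control Optim.} 58 (2020); arXiv:1604.02432.

\bibitem{ka} M. Kawski, Control variations with an increasing number of switchings, \emph{Bull. Amer. Math. Soc.} 18 (1988), 149--152.

\bibitem{kq} M. Krastanov, M. Quincampoix, Local small time controllability and attainability of a set for nonlinear control system, \emph{ESAIM Control Optim. Calc. Var.} 6 (2001), 499--516.

\bibitem{kr} A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, \emph{SIAM J. Control} 12 (1974), 43--52.

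\bibitem{lo} S. \L ojasiewicz, \emph{Ensembles semi-analytiques}, IH\'ES lecture notes, 1965.

\bibitem{mr} A. Marigonda, S. Rigo, Controllability of some nonlinear systems with drift via generalized curvature properties, \emph{SIAM J. Control Optim.} 53 (2015), 434--474.

\bibitem{pe} N. N. Petrov, Controllability of autonomous systems, \emph{Differ. Uravn.} 4 (1968), 606--617.

\bibitem{ro} T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114.

\bibitem{so2} P. Soravia, A degenerate elliptic equation for second order controllability of nonlinear systems, arXiv:1911.11628.

\bibitem{so} P. Soravia, A Hamiltonian approach to small time local attainability of manifolds for nonlinear control systems, \emph{Appl. Math. Optim.} 88 (2023), article 1. Statements are numbered as in arXiv:2208.13476 (August 2022).

\bibitem{su0} H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, \emph{J. Differential Equations} 20 (1976), 292--315.

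\bibitem{su} H. J. Sussmann, A general theorem on local controllability, \emph{SIAM J. Control Optim.} 25 (1987), 158--194.

\end{thebibliography}

\end{document}
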